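# Minimax Reinforcement Learning with Linear Features and Finitely Many Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a worst case control problem can be learned when its optimal Q-factors are linear in $d\ge4$ known features and nothing else is known about the dynamics. For $m$ controls and discount factor $\beta$, let

$$\kappa=\frac{d-3}{d-1},\qquad \chi=\frac{\ln(1/\beta)}{\ln m}.$$

A deterministic algorithm is given whose regret over $K$ missions is, up to logarithms, at most of order $K^{\max\{0,\kappa-\chi\}}$ from a fixed initial state and $K^{\max\{\kappa/2,\kappa-\chi\}}$ from random initial states. Neither bound depends on the number of states. The exponent $\kappa/2$ is optimal wherever it applies, and the exponent $\kappa-\chi$ is asymptotically optimal as $m$ or $d$ grows. From a fixed initial state, the optimal regret changes from polylogarithmic to polynomial at a discount factor of order $m^{-\kappa}$. Optimistic learning can incur regret of order $K^\kappa$ for every $m\ge 2$ and every $\beta$.

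## 1 Introduction

In minimax Dynamic Programming (DP), a policy is judged by the largest discounted cost that it can incur. Heger [8] introduced a learning algorithm for this criterion, and Szepesvári [13] showed that it can be run greedily. State aggregation was treated by Jiang, Wu and Cybenko [11] and by Chakravorty and Hyland [4]. The latter gave a minimax actor-critic algorithm and an error bound for aggregation, and proposed their work as a step towards function approximation. Their example is an aircraft with eight headings and discount factor 0.9, flown repeatedly from random positions.

We ask the following question about that setting. *If the optimal Q-factors are linear in $d$ features, how much must a learner pay beyond the minimax cost, and how do the number of controls and the discount factor enter?*

To see the difficulty, let the worst case cost of a maneuver be $\langle\theta,\phi\rangle$, with $\phi$ known and $\theta$ unknown. In a deterministic system each trial gives a linear equation for $\theta$, so $d$ independent trials suffice. In an uncertain system the worst case need not occur, and an observed cost $c$ shows only that $\langle\theta,\phi\rangle\ge c$. This may cut just a thin cap from the set of possible parameters. However, a system with few controls can offer many caps only through long control sequences, and the costs at the ends of these are heavily discounted.

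Two classical rates are therefore relevant. A polytope with $K$ facets approximates a convex body to within $O(K^{-2/(d-1)})$ [3, 5]. Searching $K$ nodes of a deterministic control tree gives accuracy $O(K^{-\chi})$ [10]. Our main result is that **the two rates multiply**. Up to logarithms, the regret per mission is at most of order

$$K^{-2/(d-1)}\cdot K^{-\chi},\tag{1.1}$$

down to a floor. The floor is $K^{-1}$ for a fixed initial state and $K^{-1/2-1/(d-1)}$ for random ones. We prove that the second floor is exact, and that neither factor in (1.1) can be improved in general.

The closest result known to us is that of Wen and Van Roy [16]. For deterministic systems, they bound the number of suboptimal episodes of an optimistic algorithm by the eluder dimension, which is at most $d$ for a $d$-dimensional linear class. Our lower bounds show that no such guarantee extends to uncertain systems.

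Regret against the minimax value was studied for tabular games in [14]. Appel and Kosoy [2] bound it for general model classes through a complexity coefficient, which they evaluate for tabular systems and for a class of linear bandits. The results on games with function approximation in [12, 18] require closure of the function class under a DP operator, which we do not assume. For expected costs, [15] gives lower bounds exponential in the dimension or the horizon. We know of no earlier regret rate for minimax learning under linearity of the optimal Q-factors alone.

Several of our tools are adapted from other work. Charging the opponent for the information it reveals is the idea behind the decision-estimation coefficient [6, 2]. Weights that favor hypotheses of good value appear in [17]. The graph argument in Proposition 3.2 is of the kind used for feedback graphs [1], and the configurations in Proposition 2.1 are a one-sided form of the star sets of [7]. Proposition 4.1 uses the apple tasting tradeoff of [9].

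Section 2 formulates the problem. Section 3 gives the algorithm and its regret bound. Section 4 gives an example that establishes the floor and the failure of optimism. Section 5 treats the sharpness of (1.1), with the constructions deferred to the appendix.

## 2 The Minimax Learning Problem

Let the state space $S$ and the control space $A$ be finite, with $m=|A|\ge2$. Let $0<\beta<1$ and $H=1/(1-\beta)$. Unless stated otherwise, $d\ge4$. We put $s=(d-1)/2$, so that

$$\kappa=1-1/s,\qquad \beta=m^{-\chi}.$$

The Euclidean norm is written $|\cdot|$.

**Definition 2.1** *The outcome set $\Gamma(x,u)\subset[0,1]\times S$ is the finite nonempty set of pairs (incremental cost, next state) that control $u$ can produce at state $x$.*

The optimal Q-factors, called $\gamma$-factors in [4], and the optimal cost-to-go form the unique solution of

$$Q^*(x,u)=\max_{(c,y)\in\Gamma(x,u)}\{c+\beta J^*(y)\},\qquad J^*(x)=\min_uQ^*(x,u).\tag{2.1}$$

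The learner knows $S$, $A$ and $\beta$, but not $\Gamma$.

$\mathcal A$ **2.1** *The learner is given $\delta\in[0,1]$, a nominal cost $b:S\times A\to\mathbb R$, and features $\phi:S\times A\to\mathbb R^d$ with $|\phi|\le1$. Writing*

$$Q_\theta(x,u)=b(x,u)+\langle\theta,\phi(x,u)\rangle,$$

*there is an unknown $\theta^*$ with $|\theta^*|\le1$ and $\|Q^*-Q_{\theta^*}\|_\infty\le\delta$.*

$\mathcal A$ **2.2** *There are $K\ge3$ missions, with $K$ known. Each initial state $x_0^k$ is drawn from a known distribution $\nu$, independently of the past. The learner observes states and costs. Outcomes are selected from the sets $\Gamma(x,u)$ by an arbitrary rule, which may depend on the history.*

We speak of a *fixed initial state* when $\nu$ is a point mass. A mission is formally an infinite trajectory, but only its first $O(\ln K)$ steps will matter.

**Definition 2.2** *If $C_k$ is the discounted cost of mission $k$, the regret is*

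$$R_K=\sum_{k=1}^K\big(C_k-J^*(x_0^k)\big).$$

**Definition 2.3** *Fix $d,m,\beta$ and let $\delta=0$. Let $\mathcal R_K$ be the infimum over randomized learning algorithms of the supremum of $\mathbb ER_K$ over all problems above. The optimal exponent is*

$$a_{\rm ran}=\limsup_{K\to\infty}\frac{\ln\max\{1,\mathcal R_K\}}{\ln K}.$$

*The exponent $a_{\rm fix}\le a_{\rm ran}$ is defined likewise for problems with a fixed initial state.*

We need one geometric fact. Its proof is the projection argument of [3, 5].

**Proposition 2.1** *There is a constant $D=D(d)\ge1$ with the following property. Let $0<r\le1$, and let $\theta_i,\phi_i$, $1\le i\le n$, lie in the unit ball of $\mathbb R^d$. If $\langle\theta_j-\theta_i,\phi_i\rangle\ge r$ for all $i\ne j$, then $n\le Dr^{-s}$.*

Proof: Assume $n\ge2$, so that no $\phi_i$ vanishes. Choose $t_i\ge1$ such that $y_i=\theta_i-t_i\phi_i$ has norm 2. Then $y_i-y_j$ is the sum of $\theta_i-\theta_j$ and $t_j\phi_j-t_i\phi_i$. These two vectors have inner product at least $2r$, so $|y_i-y_j|^2\ge8r$. A sphere of radius 2 contains $O_d(r^{-(d-1)/2})$ points with this separation. **q.e.d**

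## 3 A Penalized Minimax Critic

The critic below solves a worst case DP problem in which every transition is allowed. The opponent, however, must pay for the hypotheses that its transitions rule out.

Let $\delta'=\delta+1/K$. Take a $1/K$-net of the unit ball with at most $N=(3K)^d$ points. The *candidates* are those functions

$$f=Q_{\theta}+(2H-1)\delta',\qquad \theta\text{ in the net},$$

that are nonnegative on $S\times A$. Write $\theta_f$ for the parameter of $f$. Let $J_f(x)=\min_uf(x,u)$, fix a minimizing control $u_f(x)$, and let $\bar J_f=\sum_x\nu(x)J_f(x)$.

**Definition 3.1** *A transition $\tau=(x,u,c,y)$ refutes $f$ if $c+\beta J_f(y)>f(x,u)$.*

**Proposition 3.1** *Some candidate $f^*$ satisfies $J_{f^*}\le J^*+2H\delta'$ and is refuted by no transition of the system.*

Proof: The net point nearest to $\theta^*$ gives a function $f^*$ with

$$Q^*+2\beta H\delta'\le f^*\le Q^*+2H\delta'.$$

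It is nonnegative. For $(c,y)\in\Gamma(x,u)$, equation (2.1) gives

$$c+\beta J_{f^*}(y)\le Q^*(x,u)+2\beta H\delta'\le f^*(x,u).$$

**q.e.d**

Set

$$a=\begin{cases}\max\{0,\kappa-\chi\}&\text{for a fixed initial state,}\\ \max\{\kappa/2,\kappa-\chi\}&\text{otherwise,}\end{cases}\tag{3.1}$$

$$T=\left\lceil\frac{\ln K}{\ln(1/\beta)}\right\rceil,\qquad \lambda=32DmHTK^a,\qquad \Lambda=\lambda T.$$

Let $p$ be a positive probability distribution on a set $G$ of candidates. Let $q(\tau)$ be the $p$-mass of the candidates refuted by $\tau$. The **critic** for $p$ is given by $V_T=0$ and, for $0\le t<T$,

$$W_t(x,u)=\max_{c\in[0,1],\,y\in S}\{\beta^tc-\lambda q(x,u,c,y)+V_{t+1}(y)\},\qquad V_t(x)=\min_uW_t(x,u).\tag{3.2}$$

The maximum is attained because $q$ is lower semicontinuous in $c$. By induction, $V_t\le\beta^tH$.

**Penalized Actor-Critic Algorithm.** Let $G_1$ be the set of all candidates. For $k=1,\dots,K$:

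1) Put $p_k(f)\propto\exp(-k\bar J_f/\Lambda)$ on $G_k$.
2) Compute the critic $W^k_t,V^k_t$ for $p_k$.
3) At step $t<T$ of mission $k$, apply a control minimizing $W^k_t(x_t,\cdot)$. Later controls are arbitrary.
4) Obtain $G_{k+1}$ by deleting the candidates refuted in these $T$ steps.

We first analyze the critic for an arbitrary $p$. Define its excess over a candidate $f$ by

$$E_t^f(x)=V_t(x)-\beta^tJ_f(x).$$

Note that $E_T^f\le0$. For each $(t,x,u)$, fix a maximizing transition $\tau_t(x,u)$ in (3.2).

Let $z=(x,u_f(x))$, and let $\tau_t(z)$ have cost $c$ and next state $y$. If it does not refute the candidate $g$, then

$$V_t(x)+\lambda q(\tau_t(z))\le\beta^tc+V_{t+1}(y)\le\beta^tg(z)+E_{t+1}^g(y).$$

Subtracting $\beta^tf(z)=\beta^tJ_f(x)$ gives

$$E_t^f(x)+\lambda q(\tau_t(z))\le\beta^t\langle\theta_g-\theta_f,\phi(z)\rangle+E_{t+1}^g(y).\tag{3.3}$$

Introduce the thresholds

$$\eta_t=\frac{(\beta^tK^{-a})^{1/\kappa}}{4mT},$$

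which satisfy $\eta_{t+1}\le\beta\eta_t$.

**Definition 3.2** *A candidate $f\in G$ is regular at step $t<T$ if every state $x$ with $E_t^f(x)>0$ satisfies*

$$E_t^f(x)+\lambda q\big(\tau_t(x,u_f(x))\big)\le\lambda\eta_t.\tag{3.4}$$

*Every candidate is regular at step $T$.*

Regularity at step $t$ implies that $E_t^f\le\lambda\eta_t$ at all states. The next proposition supplies the geometric factor in (1.1).

**Proposition 3.2** *The set $P$ of candidates that are regular at every step has $p(P)\ge1/2$.*

Proof: Let $B_t$ consist of the candidates that are regular at step $t+1$ but not at step $t$. These sets cover $G\setminus P$, so it suffices to prove $p(B_t)\le1/(2T)$.

For $f\in B_t$, choose a state $x$ at which regularity fails. Put $z_f=(x,u_f(x))$ and $\tau_f=\tau_t(z_f)$, and let $\sigma_f$ be the left side of (3.4). Then

$$\max\{\lambda\eta_t,\lambda q(\tau_f)\}<\sigma_f\le\beta^tH.\tag{3.5}$$

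The last inequality follows from (3.2) and $f\ge0$.

Suppose that $g\in B_t$ is not refuted by $\tau_f$. Since $E_{t+1}^g\le\lambda\eta_{t+1}\le\beta\sigma_f$, inequality (3.3) gives

$$\langle\theta_g-\theta_f,\phi(z_f)\rangle\ge\frac{\sigma_f}{H\beta^t}>0.\tag{3.6}$$

In particular, $\tau_f$ refutes $f$ itself.

For $i\ge0$, let

$$B_{t,i}=\{f\in B_t:\ 2^i\lambda\eta_t<\sigma_f\le2^{i+1}\lambda\eta_t\},\qquad r_i=\frac{2^i\lambda\eta_t}{H\beta^t}.$$

By (3.5), these sets partition $B_t$, and $r_i\le1$ whenever $B_{t,i}$ is nonempty.

Call $f,g\in B_{t,i}$ neighbors if $\tau_f$ refutes $g$ or $\tau_g$ refutes $f$. Each candidate is its own neighbor. For a nonempty $X\subseteq B_{t,i}$,

$$\sum_{f\in X}p(f)\,p(\text{neighbors of }f\text{ in }X)\le2\sum_{f\in X}p(f)q(\tau_f)\le2^{i+2}\eta_t\,p(X).$$

So some $f\in X$ has neighbors in $X$ of total mass at most $2^{i+2}\eta_t$. Starting from $X=B_{t,i}$, select such an $f$, delete its neighbors, and repeat until nothing is left.

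No two selected candidates are neighbors. By (3.6) and Proposition 2.1, at most $Dr_i^{-s}$ are selected. Hence

$$p(B_{t,i})\le2^{i+2}\eta_tDr_i^{-s}.\tag{3.7}$$

As $s\ge3/2$, we have $\sum_i2^{i(1-s)}<4$. Using $(1-s)/\kappa=-s$, we obtain

$$p(B_t)\le16D\,\eta_t^{1-s}\Big(\frac{H\beta^t}{\lambda}\Big)^s=\frac{16D(4mT)^{s-1}}{(32DmT)^s}\le\frac1{2T}.$$

**q.e.d**

The second factor in (1.1) comes from counting control sequences.

**Proposition 3.3** *The candidates with $\sum_x\nu(x)V_0(x)\le\bar J_f+\lambda/K$ have $p$-mass at least $1/4$.*

Proof: Fix a state $x$, and let $f\in P$ have $E_0^f(x)>0$. Follow the path from $x_0=x$ generated by the transitions $\tau_t(x_t,u_f(x_t))$.

While these do not refute $f$, inequality (3.3) with $g=f$ shows that $E_t^f(x_t)$ is nondecreasing. Since $E_T^f\le0$, there is a first step $t<T$ whose transition refutes $f$. Let $P_t(x)$ be the set of such $f$ for which this step is $t$.

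For $f\in P_t(x)$ we have $E_t^f(x_t)\ge E_0^f(x)>0$. Regularity then shows that $E_0^f(x)\le\lambda\eta_t$ and that the refuting transition has $q\le\eta_t$. That transition is determined by $x$ and the $t+1$ controls used, so there are at most $m^{t+1}$ possibilities for it. Thus

$$p(P_t(x))\le m^{t+1}\eta_t,\qquad E_0^f(x)\le\lambda\eta_t\ \text{ for }f\in P_t(x).\tag{3.8}$$

By (3.1), $0\le a\le\kappa$ and $\beta\le m^{-(\kappa-a)}$. Therefore

$$4mT\eta_t\le(m^{-t})^{1-a/\kappa}(K^{-1})^{a/\kappa}.\tag{3.9}$$

The right side is a weighted geometric mean of $m^{-t}$ and $K^{-1}$. In particular, $\eta_t\le1/(4TK)$ when $m^t\ge K$.

*Fixed initial state $x$.* When $m^t<K$, (3.9) gives $m^{t+1}\eta_t\le1/(4T)$. Removing the corresponding sets $P_t(x)$ from $P$ leaves mass at least $1/4$. Every remaining candidate has $E_0^f(x)\le\lambda/K$.

*General $\nu$.* Now $a/\kappa\ge1/2$. When $m^t<K$, the right side of (3.9) is at most $(m^tK)^{-1/2}$, so $m^{t+1}\eta_t^2\le1/(4TK)$. By (3.8), for every $x$,

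$$\sum_{f\in P}p(f)\max\{0,E_0^f(x)\}\le\lambda\sum_{t<T}\eta_t\min\{1,m^{t+1}\eta_t\}\le\frac{\lambda}{4K}.$$

Average over $\nu$ and apply Markov's inequality. The candidates in $P$ with $\sum_x\nu(x)E_0^f(x)>\lambda/K$ have mass at most $1/4$. **q.e.d**

We can now prove the main result.

**Proposition 3.4** *Under $\mathcal A$2.1 and $\mathcal A$2.2, with $a$ given by (3.1), the algorithm satisfies*

$$\mathbb ER_K\le C(d)\,mH^3K^a\ln^4K+2HK\delta.\tag{3.10}$$

*For a fixed initial state, the bound holds for $R_K$ on every run.*

Proof: By Proposition 3.1, $f^*\in G_k$ for all $k$. Let

$$\mu_k=p_k(G_k\setminus G_{k+1}),\qquad j_k=\min_{f\in G_k}\bar J_f,\qquad Z_k=\sum_{f\in G_k}e^{-k\bar J_f/\Lambda}.$$

Each of the first $T$ transitions of mission $k$ refutes mass at most $\mu_k$. By (3.2) and step 3,

$$\beta^tc_t+V^k_{t+1}(x_{t+1})\le V^k_t(x_t)+\lambda\mu_k.$$

The later steps cost at most $\beta^TH\le H/K$. Summing gives

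$$C_k\le V^k_0(x_0^k)+\Lambda\mu_k+H/K.\tag{3.11}$$

One of the candidates in Proposition 3.3 has $p_k(f)\ge1/(4N)$. Since $Z_k\ge e^{-kj_k/\Lambda}$, it satisfies $\bar J_f\le j_k+\Lambda\ln(4N)/k$. Therefore

$$\sum_x\nu(x)V_0^k(x)\le j_k+\frac{\Lambda\ln(4N)}k+\frac\lambda K.\tag{3.12}$$

Next, $Z_{k+1}\le(1-\mu_k)e^{-j_k/\Lambda}Z_k$, while $Z_1\le N$ and $Z_{K+1}\ge e^{-(K+1)\bar J_{f^*}/\Lambda}$. Taking logarithms,

$$\sum_{k=1}^K(j_k+\Lambda\mu_k)\le(K+1)\bar J_{f^*}+\Lambda\ln N.\tag{3.13}$$

The function $V_0^k$ is determined before $x_0^k$ is drawn. Hence (3.11)–(3.13) give

$$\mathbb E\sum_kC_k\le(K+1)\bar J_{f^*}+\Lambda\ln(4N)(2+\ln K)+\lambda+H.$$

No expectation is needed if $\nu$ is a point mass. By Proposition 3.1,

$$(K+1)\bar J_{f^*}\le K\sum_x\nu(x)J^*(x)+2HK\delta+O(H).$$

The result follows from $T\le2H\ln K$ and $N=(3K)^d$. **q.e.d**

For $d\le3$ the regret is polylogarithmic for every $m$, $\beta$ and $\nu$. Indeed, Proposition 2.1 then holds with $s=1$. Take $\eta_t=\beta^t/K$ and $\lambda=8DHT(1+\log_2K)$. For each $t$, at most $1+\log_2K$ of the sets $B_{t,i}$ are nonempty, and (3.7) bounds the mass of each by $4DH/\lambda$. So Proposition 3.2 holds, and regularity at step 0 gives Proposition 3.3. The proof above then yields $\mathbb ER_K\le O(H^3\ln^5K)+2HK\delta$.

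## 4 An Example with Two Controls

Here and in the rest of the paper, $\delta=0$. All the systems constructed are Markov, with a fixed positive probability for each outcome. They contain an absorbing goal state of zero cost, at which $b=0$ and $\phi=0$. Controls are duplicated if fewer than $m$ are specified.

For $n\ge2$, a packing of the sphere gives unit vectors $v_1,\dots,v_n\in\mathbb R^d$ with

$$\langle v_i,v_j\rangle\le1-8\epsilon\quad(i\ne j),\qquad \epsilon=c(d)\,n^{-2/(d-1)}\le1/8.$$

A vehicle at one of the sites $x_1,\dots,x_n$ reaches the goal in one step. Control 0 is a known route of cost $1/2$, with zero feature vector. Control 1 is a shortcut with worst case cost

$$Q_\theta(x_i,1)=\tfrac12-\epsilon+\tfrac14\big(1-\langle\theta,v_i\rangle\big)\in[0,1].$$

The shortcut has a *rare* outcome, of probability $1/(2K)$, with this cost. Its *usual* outcome has cost $\min\{Q_\theta(x_i,1),\frac12+\epsilon\}$. Thus $Q^*=Q_\theta$.

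We take $\theta\in\{0,v_1,\dots,v_n\}$. The usual cost at $x_i$ is then $\frac12-\epsilon$ if $\theta=v_i$, and $\frac12+\epsilon$ otherwise. Every mission from a site has nonnegative regret. Decide rarity by one independent coin per mission. With probability at least $1/2$, no coin calls for a rare outcome.

**Proposition 4.1** *For every $m\ge2$ and every $\beta$, $\mathcal R_K\ge c'(d)K^{\kappa/2}$ with $c'(d)>0$.*

Proof: Take $n=\lceil\sqrt K\rceil$ and $\nu$ uniform on the sites. Consider the reference run in which every shortcut costs $\frac12+\epsilon$. Let $I$ be the set of indices of the sites where the learner tries the shortcut in this run. Let $N_i$ be the number of missions starting at $x_i$.

If $\mathbb E|I|\ge n/4$, the expected regret for $\theta=0$ is at least $\epsilon n/8$.

Otherwise, the bound $\mathbb EN_i^2\le2(K/n)^2$ and the Cauchy–Schwarz inequality give $\mathbb E\sum_{i\in I}N_i\le K/\sqrt2$. Suppose that $\theta=v_i$, that $i\notin I$, and that no coin calls for a rare outcome. Then the actual run is the reference run, and its regret is at least $\epsilon N_i$. The expected regret, averaged over $i$, is therefore at least

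$$\frac{\epsilon}{2n}\Big(1-\frac1{\sqrt2}\Big)K\ge\frac{\epsilon K}{8n}.$$

Both bounds have order $\epsilon\sqrt K$, which is of order $K^{\kappa/2}$. **q.e.d**

Call a learner *optimistic* if it always applies a control minimizing $\inf_{\theta\in\Theta}Q_\theta(x,u)$, where $\Theta$ contains the parameter of every system that could have produced the observations so far. This is the selection rule of [16]. It extends the rule of acting greedily on underestimated Q-factors [13].

**Proposition 4.2** *For every $m\ge2$ and every $\beta$, there is a problem with a fixed initial state on which every optimistic learner has $\mathbb ER_K\ge c(d)\beta K^\kappa/4$.*

Proof: Take $n=K$. Add an initial state from which every control leads, at zero cost, to a uniformly random site. Its optimal Q-factors equal $\beta/2$ for each of the parameters above, so we give it $b=\beta/2$ and $\phi=0$.

Let the true parameter be 0. Every mission has nonnegative regret. If no rare outcome has occurred, then $v_i\in\Theta$ at the first visit to $x_i$. The learner therefore takes the shortcut and incurs regret at least $\beta\epsilon$.

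The expected number of distinct sites visited is at least $K/2$, and the sites are independent of the coins. Hence $\mathbb ER_K\ge\beta\epsilon K/4$. **q.e.d**

For $m=2$ and $\beta\le1/2$, Proposition 3.4 gives regret $O_d(\ln^4K)$ on this same problem.

## 5 Sharpness of the Regret Exponent

Let

$$\Delta=\max\{0,\kappa-\chi\}-a_{\rm fix}.$$

Propositions 3.4 and 4.1 show that $\Delta\ge0$, that $\Delta=0$ when $\chi\ge\kappa$, and that

$$a_{\rm ran}=\kappa/2\quad\text{if }\chi\ge\kappa/2,\qquad\qquad \kappa-\chi-\Delta\le a_{\rm ran}\le\kappa-\chi\quad\text{if }\chi<\kappa/2.$$

It remains to bound $\Delta$.

**Proposition 5.1**

*(a) For each $d$ there are numbers $\varepsilon_d(m)$, tending to 0 as $m\to\infty$, such that $\Delta\le\varepsilon_d(m)(\chi+1/\ln m)$ for all $\beta$.*

*(b) If $\beta\ge6^{d-2}m^{-\kappa}$, then $a_{\rm fix}>0$.*

*(c) If $m\ge d+1$, then $\Delta=O_d(\sqrt{1-\beta})$.*

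*(d) For all $m\ge2$ and all $\beta$, $\Delta=O((\ln d)/d)$, with an absolute constant.*

The proof is in the appendix.

By part (a), for fixed $d$ and $\beta$ and as $m\to\infty$, both $a_{\rm fix}$ and $a_{\rm ran}$ equal

$$1-\frac2{d-1}-(1+o(1))\frac{\ln(1/\beta)}{\ln m}.$$

Letting $m\to\infty$ with $\chi$ fixed shows that (3.1) gives exactly the best exponents that depend on $d$ and $\chi$ alone.

Part (b) locates the critical discount factor to within a factor depending only on $d$. From a fixed initial state, the optimal regret is polylogarithmic for $\beta\le m^{-\kappa}$ and polynomial for $\beta\ge6^{d-2}m^{-\kappa}$.

## 6 Conclusion

Linearity of the optimal Q-factors suffices for minimax reinforcement learning, with no Markov or closure assumption and no dependence on the number of states. Down to a floor, the regret per mission is bounded by the product of the rates for polytope approximation and for tree search. An optimistic learner can lose the second factor entirely.

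The results have three limitations. For an individual triple $(d,m,\beta)$ above the floor, we have bounded $\Delta$ but not determined it, and we do not claim that it vanishes. The algorithm takes time polynomial in $|S|$, $m$, $H$ and $K^d$, so it saves missions rather than computation. Finally, the guarantee concerns the total cost of the missions, and an individual mission may exceed its minimax cost substantially.

## A Appendix

We first convert a tree of affine functions into a hard learning problem, and then construct the trees.

**Proposition A.1** *Let $\theta$ be a random point of the unit ball. Consider a rooted tree of depth $n\ge1$, with at most $m$ children per node and an affine function $\psi_v$ at each node $v$. Suppose that for some $L,U\ge1$ the following hold for all possible values of $\theta$:*

*(i) $\psi_v(\theta)\le\max_w\psi_w(\theta)$ for each internal node $v$, where $w$ ranges over its children;*

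*(ii) $\psi_{\rm root}(\theta)\ge1/2$;*

*(iii) $|\psi_v(\theta)|\le L$ and $|\nabla\psi_v|\le L$ at every node, and $\psi_v(\theta)\le U$ at every leaf.*

*Suppose also that $\Pr\{\psi_v(\theta)>0\}\le1/(8KU)$ at every leaf. Then every learner has $\mathbb ER_K\ge K\beta^n/(8L)$ on some problem with a fixed initial state.*

Proof: The states are the internal nodes and the goal, and missions start at the root. The controls at a node are its children. Put $\epsilon=\beta^n/(2L)$. For a node $v$ of depth $t$ and a child $w$, let

$$Q_\theta(v,w)=\tfrac12-\epsilon\beta^{-t}\psi_w(\theta).$$

By (iii), this lies in $[0,1]$ and its feature vector has norm at most 1.

The rare outcome has probability $1/(8nKU)$ and leads to the goal at cost $Q_\theta(v,w)$. If $w$ is internal, the usual outcome leads to $w$ at cost $(1-\beta)/2$. If $w$ is a leaf, it leads to the goal at cost $\min\{\frac12,Q_\theta(v,w)\}$.

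For internal $w$, condition (i) gives

$$\tfrac{1-\beta}2+\beta\min_{w'}Q_\theta(w,w')\le Q_\theta(v,w).$$

So $Q_\theta$ solves (2.1), and $Q^*=Q_\theta$. By (i) and (ii), $J^*({\rm root})\le\frac12-\frac\epsilon2$.

A mission whose last control before the goal is $w$ costs either $\frac12$ or $\frac12-\epsilon\psi_w(\theta)$. By (i) and (iii), $\psi_w(\theta)\le U$ at all nodes. Hence every mission costs at least $\frac12-\epsilon U$.

Consider the reference run in which no rare outcome occurs and every leaf control has incremental cost $\frac12$. It is independent of $\theta$ and selects at most $K$ leaves. The actual run agrees with it unless a rare outcome occurs or one of these leaves has $\psi_v(\theta)>0$. This exception has probability at most $1/(4U)$.

Every mission of the reference run costs $\frac12$. So each actual mission has expected cost at least $\frac12-\frac\epsilon4$. The expected regret, averaged over $\theta$, is at least $K\epsilon/4$. **q.e.d**

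Each construction below gives, for every $k\ge1$, a tree satisfying (i)–(iii) with

$$n=\ell k,\qquad U=\gamma^k,\qquad L=C(\gamma\rho^{-2})^k,\qquad \Pr\{\psi_v(\theta)>0\}\le CM^{-k}\ \text{ at each leaf}.$$

Here $\ell$, $C$, $\rho<1$ and $M>\gamma\ge1$ do not depend on $k$. Proposition A.1 then applies with $k=\ln K/\ln(M/\gamma)+O(1)$. It gives regret at least a constant times $K^{1-\zeta}$, so that

$$a_{\rm fix}\ge1-\zeta,\qquad \zeta=\frac{\ell\ln(1/\beta)+2\ln(1/\rho)+\ln\gamma}{\ln M-\ln\gamma}.\tag{A.1}$$

In bounding $\Delta$ we may assume $\chi<\kappa$. Then $\Delta\le\zeta-\frac2{d-1}-\chi$. Since $\Delta\le1$, it suffices to prove (a) for large $m$, (c) for $\beta$ near 1, and (d) for large $d$.

**Proof of Proposition 5.1(a)–(c):** Suppose that $c_1,\dots,c_{m-1}\in\mathbb R^{d-1}$ satisfy

$$\gamma\max_i\big(1-|y-c_i|^2/\rho^2\big)\ge1-|y|^2\qquad\text{for all }|y|\le1.\tag{A.2}$$

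Let $\xi$ be uniform in the ball of radius $1/2$ in $\mathbb R^{d-1}$, and put $\theta=(\xi,|\xi|^2)$. A node of depth $j$ with center $c$ carries the function

$$\psi=\gamma^j\big(1-|\xi-c|^2/\rho^{2j}\big),$$

which is affine in $\theta$. The root has center 0. For $j<k$, such a node has $m-1$ children with centers $c+\rho^jc_i$, and one further child, a leaf with $\psi\equiv0$.

Condition (i) follows from (A.2) when $|\xi-c|\le\rho^j$, and from the zero leaf otherwise. The root function is at least $3/4$. The centers are bounded uniformly in $k$, which gives (iii). A leaf is positive with probability at most $(2\rho^k)^{d-1}$. Thus $\ell=1$ and $M=\rho^{-(d-1)}$, and (A.1) becomes

$$\zeta=\frac2{d-1}+\frac{\ln(1/\beta)+\frac{d+1}{d-1}\ln\gamma}{\ln M-\ln\gamma}.\tag{A.3}$$

For (a) and (b), let $0<\iota<1$ and

$$\rho=\frac3{\iota\,(m-1)^{1/(d-1)}},\qquad \gamma=\frac1{1-\iota^2}.$$

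If $\rho<1$, the unit ball has an $\iota\rho$-net with at most $(3/(\iota\rho))^{d-1}=m-1$ points. This net satisfies (A.2).

With $\iota=1/\ln m$, we have $\ln\gamma\to0$ and $\ln M/\ln m\to1$, independently of $\beta$. Equation (A.3) proves (a).

With $\iota=1/2$, we have $\gamma=4/3$ and $M=(m-1)/6^{d-1}$. Under the hypothesis of (b),

$$\gamma^2M^{-\kappa}\le\tfrac{32}9\,6^{d-3}m^{-\kappa}<\beta<1.$$

This implies $M>\gamma$, $\rho<1$ and $\zeta<1$, which proves (b).

For (c), let $e_1,\dots,e_d$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{d-1}$. Then $\max_i\langle y,e_i\rangle\ge|y|/(d-1)$. For small $\sigma>0$, put $c_i=(d-1)\sigma e_i$, repeating points if $m-1>d$. For $|y|\le1$,

$$\min_i|y-c_i|^2\le(1-2\sigma)|y|^2+(d-1)^2\sigma^2.$$

So (A.2) holds with

$$\rho^2=1-2\sigma+(d-1)^2\sigma^2,\qquad \gamma=\frac{\rho^2}{1-2\sigma}.$$

Here $\ln\gamma=O_d(\sigma^2)$ and $\ln M=(d-1)\sigma+O_d(\sigma^2)$. Taking $\sigma=\sqrt{1-\beta}$ in (A.3) proves (c). **q.e.d**

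**Proof of Proposition 5.1(d):** Let $h=\lfloor(d-1)/2\rfloor\ge3$ and $\rho=1/(100m^3h^2)$. Let $\Omega\subset\mathbb C=\mathbb R^2$ be the set of $m$-th roots of unity. Distinct roots satisfy

$$|\omega-\omega'|\ge4/m,\qquad \langle\omega,\omega'\rangle\le1-8/m^2.$$

Draw digit vectors $\omega^0,\dots,\omega^{k-1}$ independently and uniformly from $\Omega^h$. Put

$$\xi=\sum_{j<k}\rho^j\omega^j,\qquad \theta=\frac{(\xi,|\xi|^2)}{6h},$$

padded with a zero if necessary. Then $|\theta|\le1$.

The tree guesses the digits in $k$ stages. A starting node of stage $j$ records guesses for $\omega^0,\dots,\omega^{j-1}$. Let $c$ be the corresponding partial sum, and let $y=(\xi-c)/\rho^j\in\mathbb C^h$.

If all guesses in coordinate $i$ are right, then $|y_i-\omega^j_i|\le2\rho$ for $j<k$, and $y_i=0$ for $j=k$. Otherwise, the first wrong digit gives

$$|y_i|\ge(4/m-4\rho)/\rho\ge200m^2h^2.\tag{A.4}$$

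The starting node carries

$$\psi=4^j\big(1-|y|^2/(4h)\big).$$

This is at least $4^j/2$ if all guesses are right, and is negative otherwise.

For $j<k$, the next $h$ steps guess the coordinates of $\omega^j$. At step $i$ there is one child for each $\omega\in\Omega$. Its function is that of its parent plus

$$4^jm^2\big(\langle y_i,\omega\rangle-1+2\rho\big).\tag{A.5}$$

Some choice of $\omega$ makes (A.5) nonnegative. If the earlier guesses in coordinate $i$ are right, take $\omega=\omega_i^j$. If they are not, use (A.4) and $\max_\omega\langle y_i,\omega\rangle\ge|y_i|/2$, which also holds for $m=2$ because $y_i$ is then real. So (i) holds at these steps.

After the $h$ steps there are three cases.

1) If all guesses are right, then $\psi/4^j\le1+4hm^2\rho\le2$.
2) If the guesses of earlier stages are right but a new one is wrong, then $\psi/4^j\le2-8<0$.
3) If a guess of an earlier stage is wrong, then (A.4) gives $\psi/4^j\le1-|y|^2/(4h)+m^2\sqrt h\,|y|<0$.

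Give this node two children: a leaf with $\psi\equiv0$, and the starting node of stage $j+1$. In case 1, the latter has $\psi\ge4^{j+1}/2=2\cdot4^j$. So (i) holds in all three cases.

The starting nodes of stage $k$ are leaves. Each has $\psi\le4^k$ and is positive with probability $m^{-hk}$. All the functions are affine in $\theta$, with values and gradients of size $O_{m,h}((4\rho^{-2})^k)$. The root satisfies (ii).

Thus (A.1) applies with $\ell=h+1$, $\gamma=4$ and $M=m^h$. Dividing its numerator and denominator by $\ln m$, and using $\chi<1$, we get

$$\zeta\le\frac{(h+1)\chi+O(\ln h)}{h-2}=\chi+O\Big(\frac{\ln d}d\Big).$$

**q.e.d**
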